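\documentclass[a4paper,cleveref]{lipics-v2021}
\usepackage{amsmath,amsthm,amssymb}
\hideLIPIcs
\nolinenumbers

\newcommand{\vs}[1]{\mathcal{#1}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\datarule}{{\,:\!\!-\,}}

\title{The Price of Untangling Functional Dependencies}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\keywords{conjunctive queries, size bounds, functional dependencies, acyclicity, polymatroids}
\ccsdesc{Theory of computation~Database theory}

\begin{document}

\maketitle

\begin{abstract}
Mengel and Romashchenko separated the entropic from the polymatroid size bound under acyclic functional dependencies (FDs) by \emph{untangling} one cyclic conjunctive query: they break its cycles by copying variables and projecting away the originals. We determine what untangling costs in general. An untangling may use any number of copies and any implied FDs, but no new cardinality statistics. For every query with $n$ variables and every $d\ge 2n$, we give an untangling with a dependency graph of depth $d$ that multiplies both (logarithmic) bounds by at most $1+2n/d$. We prove that a factor $1+\Omega(n/d)$ is unavoidable in the worst case. We also give a six-variable query with worst-case output size $N^2$ whose best untangling of depth $d$ has exponent exactly $2+1/d$, so no untangling of it is lossless. These lower bounds use four cardinality constraints. With at most three, and with arbitrary FDs and projections, some untangling preserves both bounds, and the polymatroid bound gives the worst-case output size up to an absolute constant factor. With four, the two bounds can differ even for acyclic FDs.
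\end{abstract}

\section{Introduction}

How large can the result of a conjunctive query be, given the sizes of its input relations? Without further constraints, the AGM bound~\cite{AGM13} answers this up to a constant factor. With functional dependencies (FDs) there are two standard answers~\cite{GLVV12}. The \emph{entropic bound} gives the correct exponent~\cite{GT17}, but it is an optimization problem over the poorly understood set of entropy functions. The \emph{polymatroid bound} is the value of a linear program and can be matched, up to logarithmic factors, by an evaluation algorithm, but it may exceed the entropic bound~\cite{KNS17,Suciu23}. Both are bounds on the logarithm of the output size, so a constant factor between two of them is a polynomial factor in the size.

Much of the difficulty seems to come from cycles among the FDs. For acyclic FDs and queries without projections, the two bounds agree~\cite{Ngo18}, and so there have been several attempts to get rid of cycles. One can weaken the constraints until they are acyclic on the same variables~\cite{Ngo18}, but this can raise the bound by an unbounded factor~\cite{IMNP25}. Im, Moseley, Ngo and Pruhs~\cite{IMNP25} preserve the polymatroid bound exactly by duplicating the variables. They obtain the union of an acyclic set of constraints and a set of simple FDs, and this union is still cyclic.

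Mengel and Romashchenko~\cite{MR26} recently found a way to remove the cycles altogether, which they call \emph{untangling}. They replace a variable $V$ on the right-hand side of an offending FD by a copy $V'$, add the FD $V\to V'$, and output $V'$ instead of $V$. The new query is acyclic and has projections. They prove that this never lowers the polymatroid bound. For one particular query, the Zhang--Yeung query of~\cite{KNS17}, they also show that the known upper bound on the entropic bound survives. Thus the two bounds can differ under acyclic FDs.

This raises the question of whether that query was a lucky choice. Can every query be untangled without changing its size bounds, perhaps by using more copies? If not, how much is lost? To make the answer independent of a particular procedure, we allow every acyclic query that can be built from copies of variables or sets of variables, from implied FDs, and from the given cardinality constraints (\Cref{def:untangling}). We measure an untangling by its \emph{depth}, the length of a longest path in its dependency graph.

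We show that cycles can always be removed approximately but not always exactly, and we determine the rate. For a query with $n$ variables and $d\ge 2n$, there is an untangling of depth $d$ that multiplies the entropic bound, the polymatroid bound and the logarithm of the true worst-case output size by at most $1+2n/d$. Conversely, for every $n\ge25$ there is a query with at most $n$ variables for which every untangling of depth $d\ge n$ multiplies both bounds by $1+\Omega(n/d)$. So for small $\varepsilon$, depth $\Theta(n/\varepsilon)$ is sufficient, and in the worst case necessary, for a factor $1+\varepsilon$. For a query with six variables we find the exact price: its exponent is $2$, and the best exponent at depth $d$ is $2+1/d$.

For the upper bound we unroll the FDs into layers, as is done for cyclic networks in network coding~\cite{ACLY00}. Little information is lost between some two consecutive layers, and there we fold the layers back into a solution of the cyclic query. For the lower bounds we build databases in which a few variables lose a little information in every layer while the output loses none. No cycle of FDs can sustain this, but a finite number of layers can. The databases come from quadruples of subspaces of a kind that appears in the classification of Gelfand and Ponomarev~\cite{GP72}, and the shrinking subspaces are in the spirit of Wong's sequences for matrix pencils~\cite{Wong74}.

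Our lower bounds use four cardinality constraints, and we show that this number is minimal. With at most three, every query has an untangling that preserves both bounds. Moreover, the polymatroid bound is then given by an explicit formula and is attained up to an absolute constant factor in the output size. Earlier tight classes restrict the FDs, for instance to simple or acyclic ones or to those with a normal lattice of closed sets~\cite{GLVV12,KNS16,Ngo18,MR26}. This one allows arbitrary FDs and projections. It ends at the same place: four cardinality constraints already separate the two bounds under acyclic FDs, where the example in~\cite{KNS17,MR26} uses six.

\section{Preliminaries}

\paragraph*{Conjunctive Queries}

We consider conjunctive queries without self-joins under set semantics. Every FD is covered by an atom, and some of the atoms carry a size bound. Only the following data matter for the output size.

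An \emph{instance} $I=(\vs Y,\vs X,\Pi,\Sigma)$ consists of a finite set $\vs Y$ of variables, a nonempty set $\vs X\subseteq\vs Y$ of output variables, a finite set $\Pi$ of \emph{cardinality constraints} $(\vs S,N)$ with $\vs S\subseteq\vs Y$ and an integer $N\ge2$, and a set $\Sigma$ of FDs $\vs W\to\vs U$ with $\vs W\neq\emptyset$. The variables outside $\vs X$ are \emph{projected}. A finite relation $T$ on $\vs Y$ is \emph{feasible} if it satisfies $\Sigma$ and $|\pi_{\vs S}T|\le N$ for all $(\vs S,N)\in\Pi$. We put
\[
\opt(I)=\sup\{\log|\pi_{\vs X}T| : T\text{ feasible}\},
\]
with logarithms to base $2$. This is the logarithm of the worst-case output size of the query. Indeed, the full join of an admissible database is feasible, and the projections of a feasible relation to the atoms form an admissible database whose join contains it. Every instance comes from a query: take one atom per cardinality constraint and, as in the Zhang--Yeung query, one atom of unrestricted size on all variables.

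The \emph{product} of two relations on $\vs Y$ has one row for each pair of rows, and its entries are the pairs of entries. It satisfies the FDs that both factors satisfy, and the sizes of projections multiply.

We write $\cl(\vs S)$ for the closure of $\vs S$ under $\Sigma$. The \emph{dependency graph} has an edge from $w$ to $u$ whenever $w\in\vs W$ and $u\in\vs U$ for some FD $\vs W\to\vs U$. The instance is \emph{acyclic} if this graph is acyclic. Its \emph{depth} is then the largest number of edges on a directed path.

\paragraph*{Polymatroids and Entropy}

A \emph{polymatroid} on $\vs Y$ is a monotone submodular function $h\colon2^{\vs Y}\to\mathbb R$ with $h(\emptyset)=0$. We write unions by juxtaposition and set $h(\vs A\mid\vs B)=h(\vs A\vs B)-h(\vs B)$. The joint entropies of finitely valued random variables form a polymatroid, and polymatroids of this form are called \emph{entropic}.

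We use three standard facts. First, $\min(h,z)$ is a polymatroid for every constant $z\ge0$. Second, $h(\vs A\mid\vs C)\le h(\vs A\mid\vs B)+h(\vs B\mid\vs C)$. Third, submodularity for $\vs A\vs M$ and $\vs B\vs M$ gives
\begin{equation}\label{eq:meet}
h(\vs M\mid\vs A)=h(\vs M\mid\vs B)=0\quad\Longrightarrow\quad h(\vs A\vs B)+h(\vs M)\le h(\vs A)+h(\vs B).
\end{equation}

\paragraph*{Size Bounds for Query Results}

A polymatroid \emph{satisfies} $I$ if $h(\vs S)\le\log N$ for all $(\vs S,N)\in\Pi$ and $h(\vs U\mid\vs W)=0$ for all FDs $\vs W\to\vs U$. In that case $h(\cl(\vs S))=h(\vs S)$ for all $\vs S$. The \emph{polymatroid bound} $\poly(I)$ is the supremum of $h(\vs X)$ over the polymatroids satisfying $I$. The \emph{entropic bound} $\ent(I)$ is the supremum over the entropic ones.

Let $I^r$ be $I$ with every size bound $N$ replaced by $N^r$. The next lemma is the known asymptotic tightness of the entropic bound~\cite{GT17,KNS17,Suciu23}. We include a proof for the form that we need.

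\begin{lemma}\label{lem:tight}
$\ent(I)=\sup_{r\ge1}\opt(I^r)/r$. In particular, $\opt(I)\le\ent(I)\le\poly(I)$.
\end{lemma}
\begin{proof}
Fix $0<\delta<1$. Let $T$ be feasible for $I^r$. By deleting rows, we may assume that it has one row per output value. With probability $p=(1-\delta)/(rj)$ draw a uniform row of the $j$-fold product of $T$, and otherwise take a row of fresh constants. The FDs hold, since their left-hand sides are nonempty. For large $j$ the binary entropy of $p$ is at most $\delta$. Then $h(\vs S)\le\delta+(1-\delta)\log N\le\log N$ for $(\vs S,N)\in\Pi$, and $h(\vs X)\ge(1-\delta)(\log|T|)/r$. Letting $\delta\to0$ proves ``$\ge$''.

Conversely, take a distribution whose entropy function $h$ satisfies $I$. Consider the sequences of $j$ rows from its support such that, for $\vs S=\vs X$ and for every constrained set $\vs S$, the projection to $\vs S$ has probability between $2^{-j(h(\vs S)+\delta)}$ and $2^{-j(h(\vs S)-\delta)}$ under independent sampling. For large $j$ these sequences have total probability at least $1/2$, by the law of large numbers. They form a relation that is feasible for $I^r$ with $r=\lceil(1+\delta)j\rceil$ and has at least $2^{j(h(\vs X)-\delta)-1}$ output values. Let $j\to\infty$ and then $\delta\to0$.
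\end{proof}

\paragraph*{Untanglings}

\begin{definition}\label{def:untangling}
An \emph{untangling} of $I=(\vs Y,\vs X,\Pi,\Sigma)$ is an acyclic instance $I'=(\vs Y',\vs X',\Pi',\Sigma')$ together with a map $s\colon\vs Y'\to2^{\vs Y}$ that has the following properties. Here $s(\vs S)=\bigcup_{v\in\vs S}s(v)$, and closures are taken in $I$.
\begin{enumerate}
\item For every FD $\vs W\to\vs U$ in $\Sigma'$, we have $s(\vs U)\subseteq\cl(s(\vs W))$.
\item For every $(\vs S',N)\in\Pi'$, there is $(\vs S,N)\in\Pi$ with $s(\vs S')\subseteq\cl(\vs S)$.
\item $\vs X\subseteq s(\vs X')$.
\end{enumerate}
\end{definition}

We think of $v$ as a copy of $s(v)$. The algorithm of~\cite{MR26} produces an untangling for every variable order, with $s(V)=s(V')=\{V\}$. The second condition forbids new statistics. Some such condition is needed, since otherwise one could simply declare the desired bound as the size of an atom. The following observation is proved in~\cite{MR26} for that algorithm and the polymatroid bound, and the argument is the same in general.

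\begin{observation}\label{obs:mono}
If $I'$ is an untangling of $I$, then $b(I)\le b(I')$ for $b\in\{\opt,\ent,\poly\}$.
\end{observation}
\begin{proof}
In a relation or distribution for $I$, give each $v\in\vs Y'$ the tuple of values of $s(v)$. For a polymatroid $h$, take $\vs S\mapsto h(s(\vs S))$. This is a polymatroid because $s$ preserves unions and $s(\vs A\cap\vs B)\subseteq s(\vs A)\cap s(\vs B)$. The first two conditions show that the constraints of $I'$ hold. The third shows that the output does not shrink.
\end{proof}

\section{Bounding the Price of Untangling}

Our main result gives matching upper and lower bounds on the loss at a given depth.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Let $I$ be an instance with $n$ variables and let $d>n$. Then $I$ has an untangling $I'$ of depth $d$ with $n(d+1)$ variables such that
\[
(1-n/d)\,b(I')\le b(I)\le b(I')\qquad\text{for all }b\in\{\opt,\ent,\poly\}.
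\]
\item[(b)] For every $n\ge25$ there is an instance $I$ with at most $n$ variables, no projected variables, four cardinality constraints and $0<\ent(I)\le\poly(I)<\infty$ such that the following holds. For every $d\ge n$, every untangling $I'$ of $I$ of depth at most $d$ satisfies
\[
\ent(I')\ge\Bigl(1+\frac{n}{2000\,d}\Bigr)\poly(I).
\]
\end{enumerate}
\end{theorem}

Since $\ent\le\poly$, part (b) is a lower bound on the loss in both bounds. So for $n\ge25$ and $d\ge2n$, the factor lost by the best untangling of depth at most $d$ lies, in the worst case, between $1+n/(2000d)$ and $1+2n/d$. We have not optimized the constant.

We prove part (a) in \Cref{sec:unroll}. In \Cref{sec:criterion} we give a criterion that applies to all untanglings of a given depth at once. We use it in \Cref{sec:base} to compute the exact loss for a small instance. In \Cref{sec:many} we extend that instance to prove part (b).

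\subsection{Unrolling the functional dependencies}\label{sec:unroll}

Let $U_d(I)$ have the variables $v^t$ for $v\in\vs Y$ and $0\le t\le d$, and write $\vs S^t=\{v^t:v\in\vs S\}$. Its FDs are
\[
v^{t-1}\to v^t\quad(v\in\vs Y)\qquad\text{and}\qquad\vs W^{t-1}\to\vs U^t\quad(\vs W\to\vs U\text{ in }\Sigma)
\]
for $1\le t\le d$. Its cardinality constraints are $(\vs S^0,N)$ for $(\vs S,N)\in\Pi$, and its output set is $\vs X^d$. With $s(v^t)=\{v\}$, this is an untangling of depth $d$. By \Cref{obs:mono}, it remains to prove $b(I)\ge(1-n/d)\,b(U_d(I))$.

Suppose that $h$ satisfies $U_d(I)$ and that no value of $h$ exceeds $z=h(\vs X^d)$. Since $h(v^{t-1}\mid v^t)=h(v^{t-1})-h(v^t)$, we have
\[
\sum_{t=1}^d\sum_{v\in\vs Y}h(v^{t-1}\mid v^t)=\sum_{v\in\vs Y}\bigl(h(v^0)-h(v^d)\bigr)\le nz.
\]
Hence there is a layer $t$ such that the numbers $\varepsilon_v=h(v^{t-1}\mid v^t)$ satisfy
\begin{equation}\label{eq:layer}
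\varepsilon:=\sum_{v\in\vs Y}\varepsilon_v\le nz/d.
\end{equation}
We now identify layers $t-1$ and $t$ at cost $\varepsilon$.

\begin{proof}[Proof of \Cref{thm:main}(a)]
\emph{The output size.} Let $T$ be feasible for $U_d(I)$, with one row per output value. Let $h$ be the entropy function of a uniform row. Then $z=\log|T|$ is the largest value of $h$, and we choose $t$ as in \eqref{eq:layer}.

For each $v\in\vs Y$ and each value $y$ of $v^t$, independently draw $g_v(y)$ from the conditional distribution of $v^{t-1}$ given $v^t=y$. Keep the rows in which $v^{t-1}=g_v(v^t)$ for all $v$. A row $\rho$ is kept with probability
\[
p(\rho)=\prod_{v\in\vs Y}\Pr\bigl[v^{t-1}=\rho(v^{t-1})\mid v^t=\rho(v^t)\bigr].
\]
The average of $\log p(\rho)$ over $T$ is $-\varepsilon$. By convexity, the average of $p(\rho)$ is at least $2^{-\varepsilon}$. So some choice of the functions $g_v$ keeps at least $2^{z-\varepsilon}$ rows.

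Project these rows to layer $t-1$. For every FD $\vs W\to\vs U$ of $I$, the set $\vs W^{t-1}$ determines $\vs U^t$, which now determines $\vs U^{t-1}$. The cardinality constraints hold because $\vs S^0$ determines $\vs S^{t-1}$. Different rows differ on $\vs X^{t-1}$, because $\vs X^{t-1}$ determines $\vs X^d$. Thus $\opt(I)\ge z-\varepsilon\ge(1-n/d)z$.

\smallskip
\emph{The entropic bound.} Apply the previous case to every $I^r$, note that $U_d(I^r)=U_d(I)^r$, and use \Cref{lem:tight}.

\smallskip
\emph{The polymatroid bound.} Let $h$ satisfy $U_d(I)$ and let $z=h(\vs X^d)$. The polymatroid $\min(h,z)$ also satisfies $U_d(I)$, so we may assume that $h\le z$ and choose $t$ as in \eqref{eq:layer}. We use a convolution-type construction (compare~\cite{MC16}). For $\vs S\subseteq\vs Y$ put
\[
f(\vs S)=\min_{\vs R\subseteq\vs Y}\Bigl(h\bigl((\vs S\cup\vs R)^{t-1}\bigr)-\sum_{v\in\vs R}\varepsilon_v\Bigr),\qquad g(\vs S)=f(\vs S)-f(\emptyset).
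\]
The function $f$ is monotone. It is also submodular. Indeed, if $\vs R_1,\vs R_2$ attain the minimum for $\vs S_1,\vs S_2$, use $\vs R_1\cup\vs R_2$ for $\vs S_1\cup\vs S_2$ and $\vs R_1\cap\vs R_2$ for $\vs S_1\cap\vs S_2$, and apply submodularity and monotonicity of $h$. So $g$ is a polymatroid.

Using the minimizer for $\emptyset$ gives $g(\vs S)\le h(\vs S^{t-1})\le h(\vs S^0)$, so $g$ meets the cardinality constraints. Next, let $\vs W\to\vs U$ be an FD of $I$. For $v\in\vs U$ we have
\[
h(v^{t-1}\mid\vs W^{t-1})\le h(v^{t-1}\mid v^t)+h(v^t\mid\vs W^{t-1})=\varepsilon_v.
\]
If $\vs R$ attains the minimum for $\vs W$, then using $\vs R\cup\vs U$ for $\vs W\vs U$ therefore shows $f(\vs W\vs U)\le f(\vs W)$. So $g$ satisfies $I$. Finally, $f(\emptyset)\le0$ gives
\[
g(\vs X)\ge f(\vs X)\ge h(\vs X^{t-1})-\varepsilon\ge(1-n/d)z.\qedhere
\]
\end{proof}

\subsection{A criterion for lower bounds}\label{sec:criterion}

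Let $\Omega$ be a finite-dimensional vector space over a finite field $\F$. An \emph{assignment} $\varphi$ maps each variable to a subspace of $\Omega$. For a set of variables we write $\varphi(\vs S)=\sum_{v\in\vs S}\varphi(v)$. The next lemma says that a sequence of assignments that obeys the FDs with a delay of one step gives large databases for every shallow untangling.

\begin{lemma}\label{lem:criterion}
Let $I$ be an instance whose cardinality constraints all have the same bound $N$, and let $m,d\ge1$. Let $\varphi_0,\dots,\varphi_d$ be assignments such that
\begin{enumerate}
\item[(i)] $\varphi_{t+1}(\cl(\vs S))\subseteq\varphi_t(\vs S)$ for all $\vs S\subseteq\vs Y$ and $0\le t<d$, and
\item[(ii)] $\dim\varphi_0(\cl(\vs S))\le m$ for all $(\vs S,N)\in\Pi$.
\end{enumerate}
Then every untangling $I'$ of depth at most $d$ has $\ent(I')\ge\frac1m\dim\varphi_d(\vs X)\cdot\log N$.
\end{lemma}
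\begin{proof}
By (i), $\varphi_{t+1}(v)\subseteq\varphi_t(v)$ for every $v$. For a variable $v$ of $I'$, let $\ell(v)\le d$ be the length of a longest path ending in $v$, and put $\varphi'(v)=\varphi_{\ell(v)}(s(v))$. If $\vs W\to\vs U$ is an FD of $I'$ and $v\in\vs U$, then $\ell(w)\le\ell(v)-1$ for all $w\in\vs W$. Hence
\[
\varphi'(\vs W)\supseteq\varphi_{\ell(v)-1}(s(\vs W))\supseteq\varphi_{\ell(v)}\bigl(\cl(s(\vs W))\bigr)\supseteq\varphi'(v).
\]
Moreover, $\dim\varphi'(\vs S')\le m$ for every constrained set $\vs S'$ of $I'$, and $\varphi'(\vs X')\supseteq\varphi_d(\vs X)$.

Form a relation with one row for each linear form on $\Omega$, in which the value of $v$ is the restriction of the form to $\varphi'(v)$. It satisfies the FDs of $I'$, and its projection to any set $\vs S$ has $|\F|^{\dim\varphi'(\vs S)}$ rows. Its $j$-fold product is feasible for $(I')^r$ when $j=\lfloor r\log N/(m\log|\F|)\rfloor$. Let $r\to\infty$ and apply \Cref{lem:tight}.
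\end{proof}

\subsection{The base instance}\label{sec:base}

Consider the query without projections
\[
Q(A,B,C,D,P,R)\datarule T_1(A),\,T_2(B),\,T_3(C),\,T_4(D),\,T_5(A,B,C,D,P,R)
\]
with the cardinality constraints $|T_i|\le N$ for $i\le4$ and the FDs
\begin{equation}\label{eq:basefds}
A\to P,\quad C\to R,\quad BP\to R,\quad DR\to P,\quad BCP\to AD,\quad ADR\to BC.
\end{equation}
Call this instance $I_0$. Both $BCP$ and $ADR$ determine all variables. The instance is symmetric under exchanging $A,B,P$ with $C,D,R$.

\begin{theorem}\label{thm:base}
We have $\opt(I_0)=\ent(I_0)=\poly(I_0)=2\log N$. For every $d\ge1$, the minimum of $\ent(I')$ and the minimum of $\poly(I')$ over the untanglings $I'$ of $I_0$ of depth at most $d$ are both equal to $(2+1/d)\log N$. In particular, no untangling of $I_0$ preserves either bound.
\end{theorem}
\begin{proof}
\emph{The bounds of $I_0$.} Both $BP$ and $C$ determine $R$. So \eqref{eq:meet} and symmetry give
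\begin{equation}\label{eq:loop}
h(\vs Y)\le2\log N+h(P)-h(R),\qquad h(\vs Y)\le2\log N+h(R)-h(P).
\end{equation}
Adding these yields $\poly(I_0)\le2\log N$. The rows with $A=C=P=R=x$ and $B=D=y$, for $x,y\in\{1,\dots,N\}$, form a feasible relation of size $N^2$.

\smallskip
\emph{An untangling of depth $d$.} Take the variables $A,B,C,D$, which are copies of themselves, and the variables $V_0,\dots,V_{d-1},Z$. Let $s(V_t)=\{P\}$ for even $t$, let $s(V_t)=\{R\}$ for odd $t$, and let $s(Z)=\vs Y$. The output is $Z$, and the sets $AV_0$, $B$, $C$, $D$ have bound $N$. For $0\le t<d$ take the FDs
\begin{align*}
BV_t&\to V_{t+1},& C&\to V_{t+1},& BCV_t&\to Z&&\text{if $t$ is even},\\
DV_t&\to V_{t+1},& A&\to V_{t+1},& ADV_t&\to Z&&\text{if $t$ is odd},
\end{align*}
omitting those that mention $V_d$. This is an untangling of depth $d$. As in \eqref{eq:loop}, we get $h(Z)\le2\log N+h(V_t)-h(V_{t+1})$ for $0\le t<d$, where $h(V_d)$ is read as $0$. Summing gives $d\,h(Z)\le(2d+1)\log N$.

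\smallskip
\emph{No untangling of depth at most $d$ is better.} Let $m=d$. Over any field, let $\Omega$ have the basis $e,a_1,\dots,a_m,c_1,\dots,c_m$, and put $a_0=c_0=e$. Define
\begin{equation}\label{eq:spaces}
\begin{aligned}
\mathbf A&=\langle a_1,\dots,a_m\rangle,&\mathbf B&=\langle a_i-c_{i-1}:1\le i\le m\rangle,&\mathbf P_t&=\langle a_1,\dots,a_{m-t}\rangle,\\
\mathbf C&=\langle c_1,\dots,c_m\rangle,&\mathbf D&=\langle c_i-a_{i-1}:1\le i\le m\rangle,&\mathbf R_t&=\langle c_1,\dots,c_{m-t}\rangle
\end{aligned}
\end{equation}
for $0\le t\le m$. For $t<m$ we have
\begin{equation}\label{eq:shrink}
\mathbf R_{t+1}\subseteq\mathbf B+\mathbf P_t,\qquad\mathbf B+\mathbf C+\mathbf P_t=\Omega,\qquad\mathbf B+\mathbf C+\mathbf D=\Omega.
\end{equation}
The inclusion holds because $c_i=a_{i+1}-(a_{i+1}-c_i)$. For the two equalities, note that $\mathbf B+\mathbf C$ contains $c_1,\dots,c_m$, $a_2,\dots,a_m$ and $a_1-e$, while $a_1\in\mathbf P_t$ and $c_1-e\in\mathbf D$. The symmetric statements hold as well.

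Work over $\F_2$, and let $\varphi_t$ send $A,B,C,D,P,R$ to $\mathbf A,\mathbf B,\mathbf C,\mathbf D,\mathbf P_t,\mathbf R_t$. We check condition (i) of \Cref{lem:criterion}. Fix $\vs S$ and $t<m$, and let $\vs S^+$ be the closure of $\vs S$ under the first four FDs in \eqref{eq:basefds}. If $P\in\vs S^+$, then $\vs S$ contains one of the sets $P$, $A$, $DR$, $CD$. In each case $\mathbf P_{t+1}\subseteq\varphi_t(\vs S)$. The same reasoning applies to $R$, so $\varphi_{t+1}(\vs S^+)\subseteq\varphi_t(\vs S)$. This proves (i) if $\vs S^+=\cl(\vs S)$.

Otherwise $\vs S^+$ contains $BCP$ or $ADR$, and by symmetry we may assume the former. Then $\vs S$ contains $B$, $C$ and one of $P$, $A$, $D$. As $\mathbf A=\mathbf P_0$, \eqref{eq:shrink} gives $\varphi_t(\vs S)=\Omega$, and (i) holds again.

The closures of the constrained sets are $AP$, $B$, $CR$ and $D$, so (ii) holds. Since $\varphi_d(\vs Y)=\Omega$ has dimension $2d+1$, \Cref{lem:criterion} gives $\ent(I')\ge(2+1/d)\log N$.
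\end{proof}

\subsection{The dependence on the number of variables}\label{sec:many}

In the base instance, the subspaces $\mathbf P_t$ and $\mathbf R_t$ are used up after $m$ steps. To prove \Cref{thm:main}(b), we use a list of $k$ variables that are used up one after the other, while the excess in the exponent remains $1/m$. Merely lengthening the cycle would not help, because an untangling may shortcut it with implied FDs.

A \emph{comparator} on two variables $V,S$ consists of two new variables $J,M$ and the FDs $VS\to J$, $V\to M$ and $S\to M$. By \eqref{eq:meet}, it enforces $h(J)+h(M)\le h(V)+h(S)$. To \emph{insert} $S$ into a list $(V_1,\dots,V_l)$, put $M_0=S$, and for $j=1,\dots,l$ add a comparator on $V_j,M_{j-1}$ with new variables $J_j,M_j$. The resulting list is $(J_1,\dots,J_l,M_l)$. The sum of the $h$-values of its entries exceeds that of the old list by at most $h(S)$.

For $k\ge1$, define $I_k$ as follows. Start with variables $S_1,\dots,S_4$, each with cardinality bound $N$, and a list of variables $(V_1,\dots,V_k)$. Insert $S_1,S_2,S_3,S_4$ in this order, and call the resulting list $(W_1,\dots,W_{k+4})$. Add the FDs
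\[
W_1\to\vs Y\setminus\{W_1\},\qquad W_2\to\vs Y\setminus\{W_2\},\qquad W_{j+2}\to V_j\quad(1\le j\le k),
\]
and output all variables. There are $4k+6$ comparators, so there are $9k+16$ variables. Every polymatroid satisfying $I_k$ has
\[
2h(\vs Y)+\sum_{j=1}^kh(V_j)\le\sum_{j=1}^{k+4}h(W_j)\le\sum_{j=1}^kh(V_j)+4\log N.
\]
Also, the relation with $N$ rows in which all variables are equal is feasible. Therefore
\begin{equation}\label{eq:polyIk}
\log N\le\ent(I_k)\le\poly(I_k)\le2\log N.
\end{equation}

We next choose subspaces for $S_1,\dots,S_4$. Let $m\ge1$ and $\dim\Omega=q=2m+1$. Two subspaces $L,L'$ are \emph{transversal} if $\dim(L+L')=\min(\dim L+\dim L',q)$. For transversal $L\ne\Omega$ and $L'$ with $\dim L'=m$, put
\[
L*L'=\begin{cases}L+L'&\text{if }\dim L\le m,\\L\cap L'&\text{otherwise.}\end{cases}
\]
Then $\dim(L*L')$ is the remainder of $\dim L+m$ modulo $q$. In particular, $L*L'\ne\Omega$.

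\begin{lemma}\label{lem:generic}
Over some finite field there are $m$-dimensional subspaces $\Omega_1,\dots,\Omega_4$ of $\Omega$ for which all steps of the sequence $L_0=0$, $L_r=L_{r-1}*\Omega_r$ are transversal. Here the index of $\Omega_r$ is read modulo $4$. These subspaces satisfy $\Omega_1+\Omega_2+\Omega_3=\Omega$.
\end{lemma}
\begin{proof}
Work over the algebraic closure of $\F_2$. Call a quadruple \emph{good} if the first $q$ steps are transversal. Transversality is a Zariski-open condition, and sum and intersection are morphisms on the set of transversal pairs of given dimensions. By induction on the number of steps, the good quadruples form an open subset of the product of four Grassmannians.

This subset contains the quadruple $(\mathbf A,\mathbf B,\mathbf C,\mathbf D)$ of \eqref{eq:spaces}. Indeed, for $t<m$ we have $\mathbf P_t\cap\mathbf B\subseteq\mathbf A\cap\mathbf B=0$. By \eqref{eq:shrink}, $\mathbf P_t+\mathbf B$ is transversal to $\mathbf C$. Their intersection has dimension $m-t-1$ and contains $\mathbf R_{t+1}$, so it equals $\mathbf R_{t+1}$. Together with the symmetric statements, this shows that $L_1,\dots,L_q$ is the sequence
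\[
\mathbf P_0,\quad\mathbf P_0+\mathbf B,\quad\mathbf R_1,\quad\mathbf R_1+\mathbf D,\quad\mathbf P_2,\quad\dots,\quad0.
\]

The product of Grassmannians is irreducible, so finitely many nonempty open subsets have a common point. Hence there is a quadruple whose four cyclic shifts are all good. It is defined over a finite subfield. Since $\dim L_r\equiv rm\pmod q$, the sequence returns to $0$ after every $q$ steps, and the next $q$ steps are those of a cyclic shift. So all steps are transversal. Finally, $L_2=\Omega_1+\Omega_2$ has dimension $2m$ and is transversal to $\Omega_3$, which gives the last claim.
\end{proof}

We define assignments $\psi_0,\psi_1,\dots$ for $I_k$, which we call \emph{rounds}. In every round, $S_i$ gets $\Omega_i$, and the variables $J$ and $M$ of a comparator get the sum and the intersection of the subspaces of its two inputs. The initial list is given by
\[
\psi_0(V_j)=\Omega,\qquad\psi_{t+1}(V_j)=\psi_t(W_{j+2}).
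\]
Sums and intersections are monotone, so by induction $\psi_{t+1}(v)\subseteq\psi_t(v)$ for all $v$ and $t$.

A \emph{staircase} with \emph{residue} $L\ne\Omega$ is a list of subspaces of the form $(\Omega,\dots,\Omega,L,0,\dots,0)$, where either run may be empty. A list consisting only of copies of $\Omega$ counts as a staircase with residue $0$. The \emph{weight} of a staircase is the sum of the dimensions of its entries.

\begin{lemma}\label{lem:rounds}
For $0\le t\le km$ and $0\le i\le4$, the list after $i$ insertions is, in round $t$, a staircase with weight $kq-2t+im$ and residue $L_{4t+i}$. For $t<km$, every FD $\vs W\to\vs U$ of $I_k$ satisfies $\psi_{t+1}(\vs U)\subseteq\psi_t(\vs W)$.
\end{lemma}
\begin{proof}
Insert an $m$-dimensional subspace $L'$ into a staircase whose residue $L$ is transversal to it. The entries $\Omega$ stay unchanged and pass $L'$ on. The list then continues with $L+L'$, $L\cap L'$ and zeros, or just with $L'$ if it consisted only of copies of $\Omega$. By transversality, the result is a staircase with residue $L*L'$, and the weight has grown by $m$.

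The first claim holds for $t=i=0$, and we have just shown the step from $i$ to $i+1$. For $t<km$, the final list of round $t$ has weight $(k+2)q-2(t+1)$, which lies strictly between $2q$ and $(k+2)q$. So its first two entries are $\Omega$ and its last two entries are $0$. Deleting these four entries keeps the residue and gives the initial list of round $t+1$, with weight $kq-2(t+1)$. This completes the induction.

The FDs of the comparators hold within each round, and the rounds decrease. For $W_{j+2}\to V_j$, the second claim holds by definition. For the remaining two FDs it holds because $\psi_t(W_1)=\psi_t(W_2)=\Omega$.
\end{proof}

A derivation of an implied FD may be long. However, only a bounded number of variables change at any one time, and this limits what an implied FD can gain.

\begin{lemma}\label{lem:shortcut}
Let $m\ge27$ and $0\le t\le km-27$. Then $\psi_{t+27}(\cl(\vs S))\subseteq\psi_t(\vs S)$ for all $\vs S$.
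\end{lemma}
\begin{proof}
We first show that at most $26$ variables change between rounds $t$ and $t+27$. In a staircase of weight $w$, entry $j$ is $\Omega$ if $j\le w/q$, and it is $0$ if $j\ge w/q+1$. So when $\Omega_i$ is inserted, comparator $j$ produces $(\Omega,\Omega_i)$ if $j\le w/q$, and it produces $(0,0)$ if $j\ge w/q+2$.

During the rounds in question, the weight of each list drops by $54<q$. So for each list, $w/q$ stays within some interval $[x-1,x]$. When we insert into this list, only the comparators with $x-1<j<x+2$ can change, and there are at most three of them. The four insertions thus account for at most $24$ variables. Likewise, at most two of the variables $V_j$ change, and the variables $S_i$ never do.

Now let $\vs K_i=\{v:\psi_{t+i}(v)\subseteq\psi_t(\vs S)\}$ for $0\le i\le27$. These sets increase with $i$ and contain $\vs S$. Since $|\vs K_{27}\setminus\vs K_0|\le26$, we have $\vs K_i=\vs K_{i+1}$ for some $i\le26$. If $\vs W\to\vs U$ is an FD with $\vs W\subseteq\vs K_i$, then $\vs U\subseteq\vs K_{i+1}$ by \Cref{lem:rounds}. So $\vs K_i$ is closed, and $\cl(\vs S)\subseteq\vs K_i\subseteq\vs K_{27}$.
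\end{proof}

\begin{proof}[Proof of \Cref{thm:main}(b)]
Let $k=\lfloor(n-16)/9\rfloor\ge1$ and $I=I_k$. This instance has at most $n$ variables, and $n\le9k+24\le33k$. Given $d\ge n$, put $m=\lceil27(d+1)/k\rceil$. Then $m\ge27$ and
\[
27(d+1)\le km\le27(d+1)+k\le29d.
\]
Let $\varphi_t=\psi_{27(t+1)}$ for $0\le t\le d$. \Cref{lem:shortcut} gives condition (i) of \Cref{lem:criterion}. It also gives condition (ii), because $\varphi_0(\cl(S_i))\subseteq\psi_0(S_i)=\Omega_i$. By \Cref{lem:generic}, $\varphi_d(\vs Y)=\Omega$. So, using \eqref{eq:polyIk}, every untangling $I'$ of depth at most $d$ satisfies
\[
\ent(I')\ge\Bigl(2+\frac1m\Bigr)\log N\ge\Bigl(1+\frac1{2m}\Bigr)\poly(I).
\]
Finally, $1/(2m)\ge k/(58d)\ge n/(2000d)$.
\end{proof}

\section{A Lossless Case}

All instances in our lower bounds have four cardinality constraints. In this section we show that with three there is no loss, and no gap between the bounds either. The threshold mirrors the classical fact that three subspaces generate a finite lattice~\cite{Dedekind00}, while four can generate arbitrarily large ones~\cite{GP72}. That fact does not apply to general polymatroids, so we argue directly.

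\begin{theorem}\label{thm:three}
Let $I$ be an instance with $n$ variables, arbitrary FDs and output variables, and at most three cardinality constraints. Assume that $\opt(I)$ is finite. Then $I$ has an untangling $I'$ of depth at most $n+1$ such that
\[
\ent(I)=\poly(I)=\ent(I')=\poly(I')\le\opt(I)+7.
\]
The untangling and a formula for this common value can be computed in polynomial time.
\end{theorem}

Let the constraints be $(\vs S_i,N_i)$ for $i\in\{1,2,3\}$, repeating one if necessary, and let $b_i=\log N_i$. Let $\mathfrak K$ be the family of all $K\subseteq\{1,2,3\}$ with $\vs X\subseteq\cl(\bigcup_{i\in K}\vs S_i)$. This family is closed under supersets and does not contain $\emptyset$. It contains $\{1,2,3\}$, since otherwise the variables outside the closure of the three sets could all take a common, arbitrary value, and $\opt(I)$ would be infinite. We say that $I$ is a \emph{triangle} if the minimal members of $\mathfrak K$ are the three pairs.

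Starting from $\vs O=\emptyset$, repeatedly add to $\vs O$ a new variable that lies in $\cl(\vs S_i\vs O)$ for two different values of $i$. Let $o_1,\dots,o_r$ be the variables added, in this order. For the final set $\vs O$, let $\vs C_i=\cl(\vs S_i\vs O)$. Then $\vs C_i\cap\vs C_j=\vs O$ for $i\ne j$, and in particular $\vs O$ is closed. A triangle is \emph{degenerate} if $\vs X\subseteq\vs C_i$ for some $i$. Put
\[
\beta=\begin{cases}\min\bigl(b_1+b_2,\;b_1+b_3,\;b_2+b_3,\;\tfrac12(b_1+b_2+b_3)\bigr)&\text{if $I$ is a degenerate triangle},\\[2pt]
\min_{K\in\mathfrak K}\sum_{i\in K}b_i&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:threeupper}
There is an untangling $I'$ of depth at most $n+1$ with $\poly(I')\le\beta$.
\end{lemma}
\begin{proof}
Take variables $Y_1,Y_2,Y_3,O_1,\dots,O_r,Z$ with $s(Y_i)=\vs S_i$, $s(O_t)=\{o_t\}$ and $s(Z)=\vs X$. The output is $Z$, and $Y_i$ has bound $N_i$. Write $\vs O_t=\{O_1,\dots,O_t\}$. The FDs are
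\begin{itemize}
\item $Y_i\vs O_{t-1}\to O_t$ for the two values of $i$ that caused $o_t$ to be added,
\item $\{Y_i:i\in K\}\to Z$ for every $K\in\mathfrak K$, and
\item $Y_i\vs O_r\to Z$ whenever $\vs X\subseteq\vs C_i$.
\end{itemize}
This is an untangling of depth at most $r+1\le n+1$. Let $h$ satisfy it. Clearly $h(Z)\le\sum_{i\in K}b_i$ for $K\in\mathfrak K$.

Now let $I$ be a degenerate triangle, say with $\vs X\subseteq\vs C_1$. Consider
\[
\Phi_t=h(Y_1\vs O_t)+h(Y_2\vs O_t)+h(Y_3\vs O_t)-h(\vs O_t).
\]
From $t-1$ to $t$, two of the first three terms do not change. If $l$ is the remaining index, then $\Phi_t-\Phi_{t-1}=h(O_t\mid Y_l\vs O_{t-1})-h(O_t\mid\vs O_{t-1})\le0$. Using submodularity once more,
\[
b_1+b_2+b_3\ge\Phi_0\ge\Phi_r\ge h(Y_1\vs O_r)+h(Y_2Y_3\vs O_r)\ge2h(Z).\qedhere
\]
\end{proof}

For the matching databases we combine the colorings of~\cite{GLVV12} with the Latin square relation that~\cite{KNS16} uses for the lattice $M_3$.

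\begin{lemma}\label{lem:threelower}
$\opt(I)\ge\beta-7$.
\end{lemma}
\begin{proof}
Suppose that $J\subseteq\{1,2,3\}$ meets every member of $\mathfrak K$. Then the closed set $\vs F=\cl(\bigcup_{i\notin J}\vs S_i)$ does not contain $\vs X$. Let $T(J,p)$ have one row for each $x\in\{1,\dots,p\}$, with value $0$ on $\vs F$ and value $x$ elsewhere. It satisfies $\Sigma$ and has $p$ output values. The set $\vs S_i$ has at most $p$ values, and only one if $i\notin J$.

\smallskip
\emph{Case 1: $I$ is not a triangle, or it is a degenerate triangle.} We choose sets $\Lambda_i\subseteq[0,\beta)$ of length at most $b_i$ such that $\bigcup_{i\in K}\Lambda_i=[0,\beta)$ for every $K\in\mathfrak K$. Up to symmetry, there are three possibilities for the minimal members of $\mathfrak K$.
\begin{itemize}
\item They are pairwise disjoint. For each of them, cover $[0,\beta)$ by consecutive intervals.
\item They are $\{1,2\}$ and $\{1,3\}$. Let $\Lambda_1=[0,\min(b_1,\beta))$ and let $\Lambda_2=\Lambda_3$ be its complement.
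\item They are the three pairs. The numbers $\min(b_i,\beta)$ sum to at least $2\beta$. This follows from $b_1+b_2+b_3\ge2\beta$ if no $b_i$ exceeds $\beta$, and otherwise from the fact that the other two numbers sum to at least $\beta$. Lay arcs of these three lengths consecutively around a circle of length $\beta$. Every point then lies in at least two of them.
\end{itemize}
Let $\lambda_J$ be the length of the set of points $x\in[0,\beta)$ with $\{i:x\in\Lambda_i\}=J$. If $\lambda_J>0$, then $J$ meets every member of $\mathfrak K$, so there are at most seven such sets $J$. Take the product of the corresponding relations $T(J,\lfloor2^{\lambda_J}\rfloor)$. It is feasible because $\sum_{J\ni i}\lambda_J\le b_i$, and it has at least $2^{\beta-7}$ output values.

\smallskip
\emph{Case 2: $I$ is a triangle that is not degenerate.} Assume $N_1\le N_2\le N_3$, so that $2^\beta=N_1N_2$. For each $(x,y)\in(\mathbb Z/N_1\mathbb Z)^2$ form a row as follows. The variables in $\vs O$ get $0$. Those in $\vs C_1\setminus\vs O$, $\vs C_2\setminus\vs O$ and $\vs C_3\setminus\vs O$ get $x$, $y$ and $x+y$, respectively. All others get $(x,y)$.

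A set inside $\vs O$ is constant, and any other set inside $\vs C_i$ determines all of $\vs C_i$. A set contained in no $\vs C_i$ determines $(x,y)$. Since $\vs O$ and the sets $\vs C_i$ are closed, the relation satisfies $\Sigma$. Each $\vs S_i$ has at most $N_1$ values. Since $\vs X$ lies in no $\vs C_i$, there are $N_1^2$ output values. The product with $T(\{2,3\},\lfloor N_2/N_1\rfloor)$ is feasible and has at least $N_1N_2/2$ output values.
\end{proof}

\begin{proof}[Proof of \Cref{thm:three}]
Passing from $I$ to $I^j$ multiplies $\beta$ by $j$. So \Cref{lem:threelower,lem:tight} give $\ent(I)\ge\beta$. By \Cref{obs:mono} and \Cref{lem:threeupper}, all four bounds lie between $\ent(I)$ and $\poly(I')\le\beta$. Hence they all equal $\beta\le\opt(I)+7$. The construction needs only polynomially many closure computations.
\end{proof}

By \Cref{thm:base}, lossless untangling does not extend to four cardinality constraints. Neither does tightness, as the following variant of the Zhang--Yeung query shows.

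\begin{proposition}\label{prop:four}
There is an acyclic instance $I$ with four cardinality constraints such that $\ent(I)\le\frac{31}8\log N<4\log N\le\poly(I)$.
\end{proposition}
\begin{proof}
Take the variables $X,Y,A,B,P,Z$ with output $Z$. The sets $XY$, $XA$ and $YA$ have bound $N^3$, and $P$ has bound $N$. The FDs are
\[
XP\to B,\quad YP\to B,\quad AB\to Z,\quad XYA\to Z,\quad XYB\to Z.
\]
We measure all values in units of $\log N$.

The V\'amos matroid~\cite{Oxley11} has rank $4$ on eight points, which form four pairs $X,Y,A,B$. Its only dependent sets of size at most four are $XY$, $XA$, $YA$, $XB$ and $YB$. Let $P$ be one of the two points of $B$, and let $Z$ be the set of all points. The ranks of unions form a polymatroid that satisfies $I$ and has $h(Z)=4$.

Now let $h$ be entropic, satisfy $I$, and have $h(Z)=z$. Zhang and Yeung~\cite{ZY98} proved that every entropic function satisfies
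\begin{multline*}
h(AB)+4h(XYA)+h(XYB)+2h(X)+2h(Y)+h(A)\\
\le3h(XY)+3h(XA)+3h(YA)+h(XB)+h(YB).
\end{multline*}
The constraints give $h(XB)\le h(XP)\le h(X)+1$ and likewise $h(YB)\le h(Y)+1$. Hence
\[
6z+h(X)+h(Y)+h(A)\le29.
\]
By submodularity, $z+h(B)\le h(XB)+h(YB)\le h(X)+h(Y)+2$. Together with $z\le h(A)+h(B)$, this gives $2z\le h(X)+h(Y)+h(A)+2$. Adding the two estimates yields $8z\le31$.
\end{proof}

\section{Conclusion}

Projections let acyclic FDs approximate the size bounds of arbitrary FDs as closely as desired, but untangling cannot always reproduce them exactly. At depth $d\ge2n$, the worst-case loss in either bound is a factor $1+\Theta(n/d)$. Three cardinality constraints are too few for any loss and for any gap between the bounds, while four suffice for both.

Several questions remain open. We have not determined the worst-case loss at depths much smaller than $n$. We do not know whether one can decide if a given query has an untangling that preserves its polymatroid bound. Finally, our lower bounds do not cover reductions that introduce new cardinality statistics, and it would be interesting to know how much such reductions can gain.

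\end{document}
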